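# Mirror Maps for Markov Potential Games: Linear Scaling in the Number of Players Is Optimal, and Mixing Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov potential game (MPG), players can approach a Nash equilibrium by running policy mirror descent (PMD) independently. Alatur, Barakat and He bounded the number of iterations needed for $\epsilon$-Nash regret by $O(N/\epsilon^2)$ for the Euclidean mirror map and by $O(\sqrt N/(c\epsilon^2))$ for the entropic one. Here $N$ is the number of players and $c$ depends on the trajectory. This suggests that a good mirror map makes the complexity sublinear in $N$. We prove that, at the rate $\epsilon^{-2}$, none does. For every mirror map, every constant step size and every horizon $N^7\le T\le 2^{\Omega(N)}$, some identical-interest game with two actions per player forces Nash regret $\Omega(\sqrt{N/T})$. The Euclidean map is therefore minimax optimal. We also give one analysis for all smooth mirror maps, which determines the largest safe step size up to an absolute constant. Finally, we show that mixing a linearized natural policy gradient step with the uniform policy attains $\epsilon$-Nash regret in $O(\epsilon^{-2})$ iterations, with no factor of $N$ or $1/c$.

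## I. Introduction

Markov games [19] model several agents who act on a common state. The joint action space is exponential in the number $N$ of agents, so much work concerns *independent learning*, where each agent updates its own policy from its own feedback. Markov potential games [16, 25] extend potential games [17] to this setting and contain all identical-interest games. They are one of the main classes in which independent learning provably finds Nash equilibria.

The standard guarantees need a number of iterations linear in $N$, because simultaneous updates interfere and the step size is taken of order $1/N$. Alatur, Barakat and He [1] proposed to reduce this cost by changing the geometry of the update. For independent PMD they obtained a factor $N$ with the Euclidean map and a factor $\sqrt N/c$ with the entropy. The constant $c$ is the smallest probability that a player ever assigns to its currently best actions. They asked whether different mirror maps admit a unified analysis, and whether $c$ can be removed without losing the better dependence on $N$.

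We answer both questions and determine what a mirror map can achieve.

- **No mirror map improves on $N/\epsilon^2$.** Our main result, Theorem 3, is a Nash regret lower bound of $\Omega(\sqrt{N/T})$. It holds for all mirror maps and constant step sizes, even if they are tuned to $N$ and $T$. It assumes no symmetry, strong convexity or second derivative of the map. The Euclidean map attains it.

- **A unified analysis with a sharp step size.** We identify a norm, between the $\ell_1$ and Fisher norms, that governs the interference among $N$ players. The largest safe step size is proportional to the convexity modulus of the mirror map in this norm (Proposition 1). One regret bound (Theorem 2) then recovers the Euclidean result of [1] and removes $\sqrt N$ from the entropic one.

- **Mixing removes the number of players.** A linearized natural policy gradient step, mixed with a little of the uniform policy, satisfies the entropic bound of [1] with $\sqrt N/c$ replaced by the number of actions of one player (Theorem 5). Stationary policies need not be isolated.

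## II. Related Work

For static potential games, mirror descent with smooth, strongly convex regularizers was analyzed in [2]. Cen, Chen and Chi [8] showed that entropy-regularized natural policy gradient (NPG) needs $\tilde O(\min\{\sqrt N,\phi_{\max}\}\phi_{\max}/\epsilon^4)$ iterations, where $\phi_{\max}$ bounds the potential. This is free of $N$ for bounded potentials, but it covers only one state and has rate $\epsilon^{-4}$.

For MPGs, bounds of order $N/\epsilon^2$ hold for policy gradient [16, 25], projected $Q$-ascent [10] and NPG with a log barrier [24]. Step sizes of order $N^{-1/2}$ for NPG appear in [1, 21]. Recent work treats near-potential games and sampled feedback [9, 11]. Methods in which players take turns [20] need coordination and are outside our scope. Table I lists the closest results.

Known negative results concern particular families of algorithms. Exponential weights can cycle when the step is large [18]. Algorithms that do not forget old feedback can have arbitrarily slow last iterates in zero-sum games [6]. Closest to our work, follow-the-regularized-leader can take exponential time in two-player potential games with many actions [3]. These results do not determine the cost of PMD in $N$, and they do not cover projected methods such as $Q$-ascent, which converge in polynomial time.

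**Table I.** Iterations for $\epsilon$-Nash regret with $A$ actions per player. The potential bound, discount factor and mismatch coefficients are held fixed.

| Algorithm | Iterations |
|---|---|
| Entropy-regularized NPG, one state [8] | $\tilde O(\epsilon^{-4})$ |
| NPG with log barrier [24] | $O(NA/\epsilon^2)$ |
| Euclidean PMD [1, 10] | $O(NA/\epsilon^2)$ |
| Entropic PMD [1] | $O(\sqrt N/(c\epsilon^2))$ |
| **Entropic PMD** (Theorem 2) | $O(1/(c\epsilon^2))$ |
| **Every mirror map**, $A=2$ (in the range of Theorem 3) | $\Omega(N/\epsilon^2)$ |
| **Linearized NPG with mixing** (Theorem 5) | $O(A/\epsilon^2)$ |

## III. Preliminaries

**Markov game.** There are $N\ge2$ players with $A\ge 2$ actions each, a finite state set, a transition kernel, rewards $r_i$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Let $\Delta$ be the simplex on $A$ actions. A policy $\pi$ assigns $\pi_{i,s}\in\Delta$ to each player $i$ and state $s$. Players randomize independently.

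**Occupancy measures and mismatch coefficients.** For an initial distribution $\nu$, let
$$d^\pi_\nu(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\nu,\pi}(s_t=s),$$
so that $d_\nu^\pi\ge(1-\gamma)\nu$. As in [1], we assume $d_\rho^\pi(s)>0$ for all $\pi$ and $s$. Put $\kappa_\nu=\sup_\pi\|d^\pi_\rho/\nu\|_\infty$ and $\tilde\kappa=\inf_\nu\kappa_\nu$.

**Value functions.** Let $V_i^\pi$ and $Q_i^\pi$ be the usual discounted value functions. The averaged advantage and its maximum are
$$\bar A^\pi_{i,s}(a_i)=\mathbb E_{a_{-i}\sim\pi_{-i,s}}Q_i^\pi(s,a_i,a_{-i})-V_i^\pi(s),\qquad \alpha^\pi_{i,s}=\max_{a_i}\bar A^\pi_{i,s}(a_i)\ge0 .$$

**Nash gap.** Let $\mathrm{gap}(\pi)=\max_i\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)$.

**Markov potential game.** The game is an MPG if there is a reward $\phi$, with value functions $\Phi^\pi$ and $Q_\phi^\pi$, such that $V_i^\pi(\rho)-\Phi^\pi(\rho)$ does not depend on $\pi_i$, for every $i$. Fix a bound $\phi_{\max}\ge\|\phi\|_\infty$ and put
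$$B=\phi_{\max}/(1-\gamma).$$
The averaged advantages of $r_i$ and $\phi$ coincide (Lemma 9), so $|\bar A^\pi_{i,s}|\le 2B$.

## IV. Independent Policy Mirror Descent

A *mirror map* is a strictly convex, continuously differentiable function $\psi$ on a convex set $X$ with $\operatorname{ri}\Delta\subseteq X\subseteq\Delta$, for which the maximum below is attained for every payoff vector. This includes the Legendre maps of [1]. Let $D_\psi$ be the Bregman divergence of $\psi$. All players update simultaneously, at every state, by
$$\pi^{(t+1)}_{i,s}=\operatorname*{argmax}_{p\in X}\Big\{\langle\bar A^{(t)}_{i,s},p\rangle-\tfrac1\eta D_\psi\big(p,\pi^{(t)}_{i,s}\big)\Big\}.\tag{PMD}$$
Write $G^{(t)}_{i,s}\ge0$ for the value of this maximum.

The Tsallis maps $\psi_q$, with Hessian $\operatorname{diag}(p_a^{q-2})$ for $1\le q\le2$, connect the two algorithms of [1]. The case $q=2$ is projected $Q$-ascent and the case $q=1$ is NPG.

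We also study an update that is not of this form. Given $\lambda>0$ and a state distribution $\nu$ of full support, let
$$\pi^{(t+1)}_{i,s}(a)=\frac{\pi^{(t)}_{i,s}(a)\big(1+\eta\bar A^{(t)}_{i,s}(a)\big)+m_s}{1+Am_s},\qquad m_s=\frac{\eta\lambda\,\nu(s)}{d_\nu^{\pi^{(t)}}(s)}.\tag{MIX}$$
This is a linearized version of log-barrier NPG [24]. With one state it is a selection–mutation recursion [13], and the mixing is that of the fixed-share algorithm [12].

**Information setting.** Each player receives its exact averaged advantage. Update (MIX) also uses the state occupancy, as do the methods of [16, 24]. For $\nu=\rho$ this is a statistic of the publicly observed states. In one-state games the two updates use the same information.

## V. Nash Regret Analysis

We use the criterion of [1, 10]:
$$\text{Nash-regret}(T)=\frac1T\sum_{t=1}^T\mathrm{gap}(\pi^{(t)}).$$
Complete proofs are in the appendices.

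### A. Analysis of PMD with a General Mirror Map

In this subsection only, $\psi$ is twice continuously differentiable on $\operatorname{ri}\Delta$, with positive definite Hessian along the simplex. For $p\in\operatorname{ri}\Delta$ define
$$\|\delta\|^2_{p,N}=\min_{u\in\mathbb R^A}\Big\{N\|u\|_1^2+\sum_a\frac{(\delta_a-u_a)^2}{p_a}\Big\},\qquad \mu_N(\psi)=\inf_{p,\delta}\frac{\nabla^2\psi(p)[\delta,\delta]}{\|\delta\|_{p,N}^2}.$$
The infimum is over $p\in\operatorname{ri}\Delta$ and nonzero $\delta$ with $\sum_a\delta_a=0$.

**Proposition 1 (Potential improvement, general PMD).**

(i) *If $\eta\le\mu_N(\psi)/(20B)$, then in every MPG and for every $\nu$,*
$$\Phi^{\pi^{(t+1)}}(\nu)-\Phi^{\pi^{(t)}}(\nu)\ge\sum_s\nu(s)\sum_iG^{(t)}_{i,s}.$$

(ii) *If $\eta>96\mu_N(\psi)/B$, there is an identical-interest game with $\|\phi\|_\infty\le\phi_{\max}$ in which one step from some policy strictly decreases the potential.*

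**Theorem 2 (PMD with a general mirror map).** *Let $0<\mu\le\mu_N(\psi)$ and $\eta=\mu/(20B)$. Let $\ell\ge\mu$ have the following property. For every iterate $p=\pi^{(t)}_{i,s}$, some $p^*$ supported on the maximizers of $\bar A^{(t)}_{i,s}$ satisfies $D_\psi(p+\tau(p^*-p),p)\le\ell\tau^2$ for $0\le\tau\le\frac12$. Then*
$$\text{Nash-regret}(T)\le\sqrt{\frac{160\,\phi_{\max}^2\,\tilde\kappa}{(1-\gamma)^4\,T}\cdot\frac\ell\mu}.$$

These statements have three consequences.

- The Tsallis maps satisfy
$$(NA)^{1-q}\le\mu_N(\psi_q)\le8(NA)^{1-q}.\tag1$$
So the Euclidean step size in [1] has the right order, while the entropic one can be larger by a factor of order $\sqrt N$.

- The Euclidean map allows $\ell=1$, so $\ell/\mu=NA$. The entropy allows $\ell=1/c$, so $\ell/\mu=1/c$.

- As $N\to\infty$, the norm increases to the Fisher norm. A positive step size that is safe for all $N$ therefore exists exactly when $\psi(p)-\mu\sum_ap_a\log p_a$ is convex for some $\mu>0$.

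### B. A Lower Bound for Every Mirror Map

Curvature near the boundary permits larger steps, but it slows the recovery of neglected actions. The next theorem shows that this trade-off brings no gain in the worst case.

**Theorem 3 (Lower bound for PMD).** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $N^7\le T\le2^{c_0N}$. For every mirror map on two actions and every $\eta>0$, there is an identical-interest game with $N$ players, one state, two actions per player and $\|\phi\|_\infty\le1$ in which (PMD), started at the uniform policy, has*
$$\text{Nash-regret}(T)\ge\frac{c_0}{1-\gamma}\sqrt{\frac NT}.$$

**Proof sketch.** If a player can move from probability $0$ to probability $1/N$ in one step, then $N$ players can be made to overshoot together forever. Maps that jump in the interior, or are very steep at the boundary, also fail for direct reasons.

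In the remaining case, crossing $[0,1/N]$ accumulates a constant total Nash gap. Yet a crossing with advantage $\epsilon$ raises the potential by only $\epsilon/N$. A bounded potential can therefore pay for $N/\epsilon$ crossings, and the task is to make them happen one at a time.

We build a chain of *relays* that cross in sequence, and a *clock* that repeatedly resets them by following a long path in a hypercube. Both work however irregular the mirror map is. The path is a circuit code [15], and the chains are in the spirit of [7].

Some remarks explain the scope of the theorem.

- For fixed $\gamma$, the Euclidean case of Theorem 2 matches it. In the stated range, the minimax Nash regret of PMD on these games is $\Theta(\sqrt{N/T})$.

- Any guarantee of $f(N)/\epsilon^2$ iterations that is uniform over these games must have $f(N)=\Omega(N)$. This is consistent with [1], but it shows that the constant $c$ there cannot be removed by changing the mirror map or the step size.

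- The hard games have $\phi_{\max}=\tilde\kappa=1$, so neither parameter hides the factor $N$.

### C. Analysis of the Update with Mixing

Define
$$\mathcal L(\pi)=(1-\gamma)\Phi^\pi(\nu)+\lambda\sum_s\nu(s)\sum_{i,a}\log\big(A\,\pi_{i,s}(a)\big).$$

**Proposition 4 (Potential improvement, mixing).** *For $\eta=1/(2B)$ and a fully mixed initial policy, (MIX) satisfies*
$$\mathcal L(\pi^{(t+1)})-\mathcal L(\pi^{(t)})\ge\frac{\eta\lambda}4\sum_{s}\nu(s)\sum_i\Big(\alpha^{(t)}_{i,s}-\frac{A\lambda}{1-\gamma}\Big)_+ .$$

**Theorem 5 (Regret free of the number of players).** *Run (MIX) from the uniform policy with $\eta=1/(2B)$ and $\lambda=4\phi_{\max}\sqrt{\kappa_\nu/(AT)}$. In every MPG,*
$$\text{Nash-regret}(T)\le\frac{8\phi_{\max}}{(1-\gamma)^2}\sqrt{\frac{A\kappa_\nu}T}.$$
*Thus $\epsilon$-Nash regret is attained when $T\ge64\phi_{\max}^2A\kappa_\nu/((1-\gamma)^4\epsilon^2)$.*

**Comparison to prior work.**

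- With the best $\nu$, this is the entropic bound of [1] with $\sqrt N/c$ replaced by $A$. From a uniform start, $1/c\ge A$ whenever some player initially has a unique best action at some state.

- On the class of games in Theorem 3, (MIX) improves on the worst-case iteration complexity of every mirror map by a factor $\Omega(N)$.

- The proof starts from the Baum–Eagon and expectation–maximization inequality [4, 22], which [18] used for congestion games. Two further facts give the rate. The barrier starts at its maximum, so its $N$ terms cost nothing. The mixing also makes the gain independent of the probability of the best action.

## VI. Conclusion and Future Work

The mirror map determines how large a step $N$ players can safely take together. It cannot improve the worst-case complexity $N/\epsilon^2$, whereas mixing with the uniform policy removes the factor $N$. As in [1], all comparisons hold $\phi_{\max}$ fixed. This parameter is bounded in identical-interest games with bounded rewards, but may grow with $N$ in other MPGs.

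Several questions remain.

- Theorem 3 concerns Nash regret, a common mirror map, a constant step size and the uniform start. It does not cover step-size schedules or the best iterate.
- We have not optimized the constants or the threshold $N^7$. The minimax regret for shorter horizons is not determined here.
- We do not know whether the factor $A$, or the use of the state occupancy, is needed in Theorem 5.

## Appendix A. Proofs of Proposition 1 and Theorem 2 (General Mirror Maps)

Norms of the form $\|\cdot\|_{p,N}$ are familiar from moment bounds for independent sums [14]. Conjugating the infimal convolution in the definition gives
$$\|\delta\|_{p,N}=\max\big\{\langle g,\delta\rangle:\ \|g\|_\infty^2/N+\mathbb E_p\,g^2\le1\big\}.\tag2$$
For a function $f$ of the joint action, write $f(p)$ for its mean under a product distribution $p$. The next lemma is a relative smoothness bound in the sense of [5].

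**Lemma 6.** *If $|f|\le B$, $\mu_N(\psi)>0$ and $p,p'\in X^N$, then*
$$\Big|f(p')-f(p)-\sum_i\big(f(p_i',p_{-i})-f(p)\big)\Big|\le\frac{20B}{\mu_N(\psi)}\sum_iD_\psi(p_i',p_i).$$

*Proof.* By continuity we may assume that all distributions are interior. Put $\delta=p'-p$ and $p^\tau=p+\tau\delta$. Under $p^\tau$, the variables $h_i=\delta_i(a_i)/p_i^\tau(a_i)$ are independent and centered, and
$$\frac{d^2}{d\tau^2}f(p^\tau)=\mathbb E\Big[f\sum_{i\ne j}h_ih_j\Big].$$

Let $S_I=\sum_{i\in I}h_i$ and $S=\sum_ih_i$. For a uniformly random set $I$ of players, $\sum_{i\neq j}h_ih_j=4\mathbb E_I[S_IS_{I^c}]$. Independence and Jensen's inequality give
$$\mathbb E|S_IS_{I^c}|=\mathbb E|S_I|\,\mathbb E|S_{I^c}|\le(\mathbb E|S|)^2.$$

Split $\delta_i=u_i+v_i$ optimally for the norm, and center the two corresponding parts of $h_i$. By Cauchy–Schwarz,
$$\mathbb E|S|\le2\sum_i\|u_i\|_1+\Big(\sum_{i,a}\frac{v_i(a)^2}{p^\tau_i(a)}\Big)^{1/2}\le\Big(5\sum_i\|\delta_i\|^2_{p_i^\tau,N}\Big)^{1/2}.$$
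The second derivative is thus at most $20B\mu_N^{-1}\sum_i\nabla^2\psi(p_i^\tau)[\delta_i,\delta_i]$ in absolute value. Integrate against $(1-\tau)\,d\tau$ on $[0,1]$. ∎

**Proof of Proposition 1(i).** Apply Lemma 6 to $f=Q_\phi^{\pi^{(t)}}(s,\cdot)$. By Lemma 9, the first-order term of player $i$ is $\langle\bar A^{(t)}_{i,s},\pi^{(t+1)}_{i,s}\rangle$. Hence
$$f(\pi_s^{(t+1)})-f(\pi_s^{(t)})\ge\sum_iG^{(t)}_{i,s}\ge0 .$$
Conclude with (7) and $d_\nu^{\pi^{(t+1)}}\ge(1-\gamma)\nu$. ∎

**Proof of Proposition 1(ii).** Choose $p$ and $\delta$ with $\|\delta\|_{p,N}=1$ and $m:=\nabla^2\psi(p)[\delta,\delta]<\eta B/96$. Let $g$ attain (2), and define unit complex numbers
$$\zeta_a=\sqrt{1-g_a^2/N}+\mathrm i\,g_a/\sqrt N.$$
Then $|\sum_ap_a\zeta_a|\ge1-1/N$ and $|\sum_a\delta_a\zeta_a|\ge N^{-1/2}$.

Put $k=\lfloor N/2\rfloor\ge N/3$. For $|\omega|=1$, let $f(a_1,\dots,a_k)$ be $\operatorname{Re}(\omega\prod_j\zeta_{a_j})$ minus its mean under $p^{\otimes k}$. Let $U(x)=f(x,\dots,x)$. Then $|f|\le2$ and $U(p)=0$. For a suitable $\omega$,
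$$\langle\nabla U(p),\delta\rangle\ge k(1-1/N)^{k-1}N^{-1/2}\ge k/(2\sqrt N).$$

Take disjoint sets $I,J$ of $k$ players and put $\varphi(a)=-f(a_I)f(a_J)/4$. The game has two absorbing states with rewards $\pm\phi_{\max}$. At a third state it pays $\phi_{\max}\varphi(a)$ and moves to the absorbing states with probabilities $(1\pm\varphi(a))/2$. The $Q$-function at that state is $B\varphi$. Let $\rho$ be uniform.

If every player uses $x$ at the third state, its value is $-BU(x)^2/4$. Each player in $I\cup J$ sees the payoff vector $-BU(x)\nabla U(x)/(4k)$, up to a constant. They all move to the same point $x^+$. As $x\to p$, the inverse function theorem gives $U(x^+)=(1-\Gamma+o(1))U(x)$, where
$$\Gamma=\frac{\eta B}{4k}\,\nabla U(p)^\top\nabla^2\psi(p)^{-1}\nabla U(p)\ge\frac{\eta B}{4k}\cdot\frac{k^2}{4Nm}>2 .$$
Derivatives here are taken along the simplex. For $x$ near $p$ with $U(x)\ne0$, the potential decreases. ∎

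**Proof of Theorem 2.** Write $\alpha=\alpha^{(t)}_{i,s}\le2B$. Evaluating the objective of (PMD) at $p+\tau(p^*-p)$, with $\tau=\eta\alpha/(2\ell)\le\frac12$, gives $G^{(t)}_{i,s}\ge\eta\alpha^2/(4\ell)$. By (8), Jensen's inequality and Proposition 1,
$$\mathrm{gap}(\pi^{(t)})^2\le\frac{\kappa_\nu}{(1-\gamma)^2}\sum_{s,i}\nu(s)\big(\alpha^{(t)}_{i,s}\big)^2\le\frac{4\ell\kappa_\nu}{\eta(1-\gamma)^2}\Big(\Phi^{\pi^{(t+1)}}(\nu)-\Phi^{\pi^{(t)}}(\nu)\Big).$$
The potential increases by at most $2B$ in total. Sum over $t$, apply Cauchy–Schwarz and take the infimum over $\nu$. ∎

**The examples.** Let $b=1/(NA)$. In the definition of the norm, take $u_a=\delta_a$ when $p_a\le b$ and $u_a=0$ otherwise. This gives
$$\|\delta\|^2_{p,N}\le\sum_a\frac{\delta_a^2}{\max\{p_a,b\}}\le b^{1-q}\sum_a\delta_a^2p_a^{q-2},$$
which is the lower bound in (1).

For the upper bound, take $p_a=b$ and $\delta_a=(-1)^a$ for $a\ge2$. The Hessian form is at most $Ab^{q-2}$. Using $g_1=0$ and $g_a=\delta_a\sqrt{N/2}$ for $a\ge 2$ in (2) gives $\|\delta\|_{p,N}^2\ge NA^2/8$.

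The Euclidean map allows $\ell=1$ because $\frac12\|p^*-p\|_2^2\le1$. For the entropy, let $p^*$ be $p$ conditioned on the best actions. Then $\mathrm{KL}\le\chi^2$ gives $\ell=1/c$.

## Appendix B. Proof of Theorem 3 (Lower Bound)

Throughout, $N$ is sufficiently large and all implied constants are absolute. Fix $K=2\cdot10^8$.

### 1. Reduction

Call the actions $0$ and $1$. Let $p_i$ be player $i$'s probability of action $1$, and let $F(p)$ be the expected stage payoff. Call $g_i=\partial F/\partial p_i$ the player's *slope*. The function
$$\theta(p)=\frac1\eta\,\frac{d}{dp}\psi(1-p,p)$$
is continuous and strictly increasing, possibly with infinite limits at $0$ and $1$. Update (PMD) adds $g_i$ to $\theta(p_i)$ and truncates the result to $[\theta(0),\theta(1)]$. In particular, every iterate depends continuously on the payoffs.

Call $\theta(b)-\theta(a)$ the *depth* of $[a,b]$, and let $D\in(0,\infty]$ be the depth of $[0,1]$. After relabeling the actions if necessary, $[0,\frac12]$ has depth at least $D/2$.

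We must show that
$$R:=\sum_{t\le T}\max_i\max\big\{(1-p_i^{(t)})g_i^{(t)},\,-p_i^{(t)}g_i^{(t)}\big\}=\Omega(\sqrt{NT}),$$
since $R=(1-\gamma)T\cdot\text{Nash-regret}(T)$. Payoffs bounded by an absolute constant suffice, because rescaling the payoffs is equivalent to rescaling $\eta$.

A *group* is a set of $k$ players in whose actions the payoff is symmetric. Its members always have a common probability $x$, and each has slope $\frac1k\partial F/\partial x$. For $j\le k$, the monomial $x^j$ is realized by averaging the products of $j$ distinct members' actions. We may thus specify $F$ as a polynomial in group probabilities, and the payoffs are bounded by the sum of its absolute coefficients. Unused players do not affect the payoff.

### 2. Case 1: large depth

Suppose $D\ge\sqrt{NT}/(100K)$. We exploit slow forgetting, as in [3, 6]. Use one player with probability $x$, a group of two with probability $y$, and
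$$F=x\big(y-\tfrac34\big)+20\big(y-\tfrac12\big)^2+2\delta y,\qquad|\delta|\le1 .$$
The slopes are $g_x=y-\frac34$ and $g_y=\frac x2+20(y-\frac12)+\delta$. Note that $g_y\ge1$ whenever $y\ge0.6$. Let $t_0=\lceil T/2\rceil$.

For $\delta=-1$, we always have $y\le\frac12$. For $\delta=1$, we always have $g_y\ge1$. If $y$ then stays below $0.6$ through time $t_0$, we get $R\ge0.4t_0$ and are done. Otherwise, continuity gives a $\delta$ with $\max_{t\le t_0}y^{(t)}=0.6$.

For this $\delta$, we have $g_x\le-0.15$ up to time $t_0$, and $y\ge0.6$ from then on. At time $t_0$ the interval $[x,\frac12]$ has depth at least
$$m=\min\{0.15(t_0-1),\,D/2\}.$$
Since $g_x\le\frac14$, we have $x\le\frac12$ for $t_0\le t\le t_0+m$, and $t_0+m\le T$. At each such time, either $y\le0.9$ and $(1-y)g_y\ge0.1$, or $y>0.9$ and $(1-x)g_x\ge0.075$. Hence $R\ge0.075m=\Omega(\sqrt{NT})$.

From now on $D<\sqrt{NT}/(100K)$, and we normalize $\theta(0)=0$.

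### 3. Cases 2 and 3: overshooting

**Lemma 7.** *Consider a single group of $k\ge3$ players with slope $G(x)$. Suppose that the update exchanges two points $0\le a<b<\frac12$, and that $G\le-g<0$ on $[b,\frac12]$. Put*
$$\bar\delta=\frac{|G(\frac12)|}{(\frac12-a)(\frac12-b)}.$$
*Changing the payoffs by $O(k\bar\delta)$ yields a game with $R\ge gbT/4$.*

*Proof.* Use the slopes $G(x)+\delta(x-a)(x-b)$ with $0\le\delta\le\bar\delta$. They all agree at $a$ and $b$. Let $t_0=\lceil T/2\rceil$.

If the iterates for $\delta=0$ stay above $b$ through time $t_0$, then $R\ge gbt_0$. Otherwise $\min_{t\le t_0}x^{(t)}$ is at most $b$ for $\delta=0$. It equals $\frac12$ for $\delta=\bar\delta$, where the initial point is fixed. So it equals $b$ for some $\delta$. That trajectory reaches $b$ by time $t_0$ and returns at every second step. Each visit contributes at least $gb$. ∎

**Case 2: some interval of length $1/(2N)$ has depth at most $N^{-2}$.** At least half of this interval lies on one side of $\frac12$. This case does not use our labeling convention, so we may assume it contains $[p,p+\frac1{4N}]\subseteq[0,\frac12]$.

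Put $b=p+\frac1{8N}$ and $g=N^{-2}$. Let $a$ be the image of $b$ under slope $-g$. Then $a\le p$ and $0<\theta(b)-\theta(a)\le g$.

Take $k=3$ and the affine $G$ with $G(a)=\theta(b)-\theta(a)$ and $G(b)=-g$. It is decreasing, with $|G'|\le16/N$. Therefore $\bar\delta\le|G'|/(\frac12-b)\le128$. Since $T\ge N^7$, Lemma 7 gives
$$R\ge T/(32N^3)\ge\sqrt{NT}/32.$$

**Case 3: $\theta(1/N)\le1$.** Take $k=N$, $a=0$ and $b=1/N$. Let $Z$ count the players who choose $1$. Use the payoff $\theta(b)\mathbf 1_{Z\ge1}-4\cdot\mathbf 1_{Z\ge2}$ together with the polynomial $-x^2/2$. The slope is
$$G(x)=\theta(b)(1-x)^{N-1}-4(N-1)x(1-x)^{N-2}-x/N .$$
For $x\ge b$ we have $(N-1)x\ge1-x$, so $G(x)\le-3(1-x)^{N-1}-N^{-2}$. In particular $G(b)<-1$, while $G(0)=\theta(b)$. The update thus exchanges $0$ and $b$. Also $\bar\delta=O(1/N)$. Lemma 7 gives $R\ge T/(4N^3)\ge\sqrt{NT}/4$.

### 4. Case 4: the clock

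In the remaining case, $1<\theta(1/N)\le D<\sqrt{NT}/(100K)$, and
$$\text{a slope of size at most }N^{-2}\text{ changes a probability by less than }\tfrac1{2N}.\tag3$$
Set
$$v=\sqrt{\min\{D,N\}/T},\qquad L=\lfloor Tv/(6D)\rfloor .$$
Then $v\le N^{-3}$, $Lv\le1$ and $16K\le L\le\sqrt T$.

**Lemma 8 (Clock).** *There is a payoff $C$ on at most $N/3$ players, with $|C|\le16$, together with a pure profile $\sigma_0$, a first mover and a signal player, such that the following hold. Both named players choose $0$ in $\sigma_0$. Call a profile* ready *if it agrees with $\sigma_0$, except that the first mover's probability may be anywhere in $[0,\frac12]$.*

(a) *At a ready profile, the first mover has slope $v$, and all other players strictly prefer their current actions.*

(b) *Start from a ready profile, and at each step perturb the signal player's slope arbitrarily by at most $v/2$. Within $3LD/v$ steps there are at least $L/(8K)$ successive pairs of time intervals, each interval of length at least $KD/(12v)$. The signal player's probability is $0$ throughout the first interval of each pair and $1$ throughout the second.*

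*Proof.* **The path.** Take the reflected Gray code on $d=\lfloor N/(3K)\rfloor$ bits. It is a simple path from the zero vector that flips the first bit at every second step.

Represent each bit by a block of $K$ players, with pattern $0101\cdots01$ for value $0$ and the complementary pattern for value $1$. Replace each flip by $K$ single-player moves. These run left to right when the bit rises and right to left when it falls. Odd-numbered moves then change an action from $0$ to $1$, and even-numbered moves change one from $1$ to $0$.

For small $c_0$ we have $K(2^d-1)\ge\sqrt T\ge L$. Keep the first $L$ moves, with vertices $\sigma_0,\dots,\sigma_L$. Their Hamming distances satisfy
$$d_H(\sigma_j,\sigma_{j'})\ge\min\{|j-j'|,K\}.\tag4$$
Indeed, on equal or adjacent edges of the Gray code the distance is $|j-j'|$. Two edges without a common endpoint differ in a bit that neither flips, which contributes $K$. By (4), any $K$ consecutive moves use distinct players.

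The first mover makes move $1$. The signal player is the third player of the first block. Its set $E$ of moves consists of those congruent to $3$ or $3K-2$ modulo $4K$.

**A virtual chain.** We first give each move its own coordinate $y_l\in[0,1]$, which measures its progress. Thus $y_l$ is a probability of action $1$ for odd $l$ and of action $0$ for even $l$. Set $y_0=1$ and $y_l=0$ for $l>L$. Define the multilinear function
$$H(y)=\sum_{l=1}^Ly_lb_l,\qquad b_l=v-(1-y_{l-1})-2\cdot\mathbf 1_{l-1\in E}\,(1-y_{l-2}).$$
Update $y_l$ with the forward slope $b_l+f_l+e_l$, where
$$f_l=y_{l+1}+2\cdot\mathbf 1_{l+1\in E}\,y_{l+2}.$$
Here $b_l+f_l=\partial H/\partial y_l$. For $l\in E$, the term $e_l$ is the current perturbation, signed by the direction of move $l$. For other $l$ it is zero. Initially $y_1\le\frac12$ and all other coordinates vanish.

Once $y_1=\dots=y_{l-1}=1$, the first $l$ slopes are all at least $v/2$. Hence all moves finish within $L\lceil2D/v\rceil\le3LD/v$ steps.

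Let $r_1$ be the initial time. For $2\le l\le L$, let $r_l$ be the first time at which some coordinate $j\ge l$ has positive slope. Through time $r_l$ all these coordinates vanish, so those with $j>l$ have negative slope. Consequently, at time $r_l$,
$$b_l+e_l>0\quad\text{and hence}\quad y_{l-1}>\tfrac12 .\tag5$$

We claim that, for $l<L$, we have $b_l+e_l\ge0$ from time $r_{l+1}$ on. In particular, $y_l$ is nondecreasing from then on. This is clear for $l=1$. By induction, $y_{l-1}$ and $y_{l-2}$, and hence $b_l$, are nondecreasing from time $r_l$. There are two cases.

- If $l\notin E$, the claim follows from (5).
- If $l\in E$, then $l\pm1\notin E$. Applying (5) to $l+1$ gives $1-y_{l-1}<v/2$ at time $r_{l+1}$. So $b_l>v/2$ from then on.

For odd $l\ge3$, the coordinate $y_l$ crosses $[0,\frac12]$ between times $r_l$ and $r_{l+1}$, with slope at most $3v/2$. Therefore
$$r_{l+1}-r_l\ge D/(3v)\ge\lceil2D\rceil .\tag6$$
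From time $r_{l+2}$ on, coordinate $l$ has slope at least $y_{l+1}>\frac12$, so it finishes within $\lceil2D\rceil$ steps. One of $l+2$ and $l+3$ is odd, so $y_l=1$ from time $r_{l+4}$ on.

It follows that at any time $t$, if $m$ is the largest index with $r_m\le t$, then
$$y_l=1\ \text{ for }l\le m-4,\qquad y_l=0\ \text{ for }l\ge m+1 .$$
Call $\{m-3,\dots,m+1\}\cap[1,L]$ the *window* at time $t$. No coordinate outside it moves at that step.

**Realizing the chain.** Let $W$ consist of the $\xi\in\{0,1\}^L$ for which there is a $j$ with $\xi_l=1$ for $l\le j$ and $\xi_l=0$ for $l>j+5$. Let $\chi(\xi)$ be the profile obtained from $\sigma_0$ by flipping the player of move $l$ for each $l$ with $\xi_l=1$.

Suppose $\xi,\xi'\in W$, with indices $j,j'$, have images at distance at most $1$. Then $d_H(\sigma_j,\sigma_{j'})\le11$, so $|j-j'|\le11$ by (4). Thus $\xi$ and $\xi'$ differ only within $16$ consecutive moves, which use distinct players. Hence $d_H(\xi,\xi')=d_H(\chi(\xi),\chi(\xi'))$. In particular, $\chi$ is injective on $W$.

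On $W$ we have $-15\le H\le1$. Define $C=H\circ\chi^{-1}$ on $\chi(W)$ and $C=-16$ elsewhere.

Suppose the actual mixed profile is the image of $y$. Players in the window then have exactly their virtual slopes. Any other player uses a pure action. At each profile in the support, switching that action has one of three effects:

- It leaves $\chi(W)$, and loses at least $1$.
- It undoes a move $l\le m-4$, and loses at least $v$.
- It makes a move $l\ge m+2$, and loses at least $1-v$.

Such a player stays put despite the perturbation. By induction on time, the actual dynamics are the image of the virtual dynamics. The same computation with $m=1$ proves (a), since the second mover then has forward slope $v-(1-y_1)<0$.

Finally, let $l<l'$ be consecutive elements of $E$, so that $l'-l\ge K$. The signal player holds a fixed pure action during $[r_{l+4},r_{l'}]$. By (6), this interval has length at least $(K/4)\cdot D/(3v)$. The action alternates from one such interval to the next. This gives at least $\lfloor L/(4K)\rfloor-1\ge L/(8K)$ pairs, proving (b). ∎

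### 5. Case 4: the relays

Choose $w\in[\frac1N,\frac12]$ to maximize $\theta(w)/w$, and put $h=\theta(w)>1$. Comparison with the two endpoints gives
$$h/w\ge\max\{N,D\}.$$
Also $\theta(\min\{40w,1\})\le80h$. This follows from maximality when $40w\le\frac12$, and from $D\le h/w$ otherwise.

Set
$$n=\Big\lceil\tfrac1{10}\sqrt{D/(hw)}\Big\rceil,\qquad\beta=\frac v{20000\,nw}.$$
Since $w^{-1/2}\le\sqrt{D/(hw)}\le1/w\le N$, we have
$$n^2\le D/(hw),\qquad 3n\le N/3,\qquad\beta\le v\sqrt N/2000 .$$

Add $n$ groups of three players, called *relays*. Write the probability of relay $j$ as $wu_j$, and set $u_0=2$ and $u_{n+1}=0$. Let $q$ be the signal player's probability. Consider the payoff $\Psi=C+S$, where
$$S=3\beta w\sum_{j=1}^n\Big(u_{j-1}u_j-u_j-\frac{u_j^3}{48}-80(1-q)u_j\Big).$$
The payoffs realizing $S$ are $O(\beta wn\,w^{-3})=O(vN^3)=O(1)$. Each member of relay $j$ has slope
$$g_j=\beta\Big(u_{j-1}+u_{j+1}-1-\frac{u_j^2}{16}-80(1-q)\Big).$$
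Start with a ready clock and all relays at $0$.

**The relays stay small.** While all $u_j\le40$, we have $|g_j|\le181\beta\le N^{-2}$. By (3), each $u_j$ then changes by less than $\frac12$ per step. Moreover, $g_j<0$ when $u_j\ge39$. Thus $u_j\le40$ at all times. The signal player's slope is perturbed by $240\beta w\sum_ju_j\le v/2$, so Lemma 8(b) applies.

**They reset when $q=0$.** In this case $g_j\le-\beta$, so all relays reach $0$ within $\lceil80h/\beta\rceil$ steps.

**They all rise when $q=1$.** In this case $g_j\ge\beta/4$ whenever $u_{j-1}\ge\frac32$ and $u_j\le2$. So once $u_{j-1}$ stays at least $\frac32$, the variable $u_j$ reaches $2$ within $\lceil320h/\beta\rceil$ steps. It then stays at least $\frac32$, since it can fall only from above $2$, and by less than $\frac12$. Hence all relays are at least $\frac32$ within
$$321\,nh/\beta\le10^7D/v$$
steps. Each interval in Lemma 8(b) is therefore long enough for the reset or the rise.

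**They rise one at a time.** Fix a pair of intervals. Let $\tau_0$ be the end of the first, when all relays are at $0$. Let $\tau_j$ be the first later time with $u_j>1$. It occurs by the end of the second interval.

For $j\ge2$, as long as $u_{j-1}\le1$, the relays $j,\dots,n$ have nonpositive slopes and remain at $0$. So for every $j\ge1$ we have $u_j=0$ at time $\tau_{j-1}$, and $\tau_{j-1}<\tau_j$.

During $[\tau_{j-1},\tau_j)$, relay $j$ has probability at most $w\le\frac12$. The positive parts of its slopes sum to at least $\theta(w)=h$. This interval therefore contributes at least $h/2$ to $R$.

These intervals are disjoint. Within $3LD/v\le T/2$ steps, their total contribution is at least
$$\frac L{8K}\cdot\frac{nh}2=\Omega\Big(\frac{Tv}D\sqrt{\frac{Dh}w}\Big)=\Omega\Big(\sqrt{\frac{T\min\{D,N\}\max\{D,N\}}D}\Big)=\Omega(\sqrt{NT}).$$

### 6. Case 4: starting from the uniform policy

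It remains to reach the starting configuration by time $T/2$. Let $M\ge1$ be an absolute bound on $|\Psi|$. Let $\Psi_0\in[-1,0]$ be $-1/N$ times the Hamming distance of the clock and relay actions from $(\sigma_0,0)$.

Add a *gate*, which is a group of $k=\lfloor N/3\rfloor$ players with probability $z$. The final game has expected payoff
$$F=\delta kz+z^k(\Psi+M+1)+(1-z^k)\Psi_0,\qquad|\delta|\le\frac\zeta2,\qquad\zeta=\frac1{8MN}.$$
It uses at most $N$ players and has bounded payoffs. The gate's slope is $\delta+z^{k-1}Y$, where
$$Y=\Psi+M+1-\Psi_0\in[1,2M+2].$$

Define $\bar z\in(\frac12,1)$ by $\bar z^{k-1}=\zeta$, and put $t_0=\lceil2D/\zeta\rceil+1$. For $\delta=-\zeta/2$ the gate never exceeds $\frac12$. For $\delta=\zeta/2$ it reaches $1$ by time $t_0$. By continuity, choose $\delta$ with $\max_{t\le t_0}z^{(t)}=\bar z$.

Up to time $t_0$ we have $z^k\le\zeta$. Each clock or relay player then has slope at least
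$$(1-\zeta)/N-2M\zeta\ge\zeta/2$$
toward its action in $(\sigma_0,0)$. All of them have arrived by time $t_0$. Once $z\ge\bar z$, the gate has slope at least $\zeta/2$. So $z=1$ from time $2t_0$ on.

Between times $t_0$ and $2t_0$, the slopes of the other players are convex combinations of their slopes under $\Psi$ and $\Psi_0$. While the clock is ready and the relays are at $0$, only the first mover can move. This follows from Lemma 8(a) and $q=0$. The first mover travels a depth of at most $vt_0=O(vND)<D/2$, so the clock remains ready.

From time $2t_0=O(N\sqrt{NT})\le T/2$, the dynamics are those of Section B.5. Hence $R=\Omega(\sqrt{NT})$ in all four cases. ∎

## Appendix C. Proofs of Proposition 4 and Theorem 5 (Mixing)

**Proof of Proposition 4.** Write $\pi=\pi^{(t)}$, $\pi'=\pi^{(t+1)}$ and $d=d_\nu^\pi$. Since $|\eta\bar A_{i,s}|\le1$ and $\langle\bar A_{i,s},\pi_{i,s}\rangle=0$, update (MIX) produces a fully mixed policy.

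Run $\pi$ from $\nu$ up to an independent time $\tau$ with $\mathbb P(\tau=j)=(1-\gamma)\gamma^j$. Put
$$Y=\phi_{\max}+\phi(s_\tau,a_\tau)\ge0,\qquad Z=\prod_{j\le\tau}\prod_i\frac{\pi'_{i,s_j}(a_{j,i})}{\pi_{i,s_j}(a_{j,i})}.$$
The variable $Z$ is the likelihood ratio of the stopped trajectory, so
$$(1-\gamma)\big(\Phi^{\pi'}(\nu)-\Phi^\pi(\nu)\big)=\mathbb E[Y(Z-1)]\ge\mathbb E[Y\log Z].$$
Given $\tau\ge j$ and $(s_j,a_j)$, the mean of $Y$ is $(1-\gamma)(B+Q^\pi_\phi(s_j,a_j))$. With Lemma 9 this yields
$$\mathbb E[Y\log Z]=\sum_{s,i}d(s)\sum_a\pi_{i,s}(a)\big(B+\Phi^\pi(s)+\bar A_{i,s}(a)\big)\log\frac{\pi'_{i,s}(a)}{\pi_{i,s}(a)} .$$

We have $B+\Phi^\pi(s)\le1/\eta$ and $\sum_a\pi_{i,s}(a)\log(\pi'_{i,s}(a)/\pi_{i,s}(a))\le0$. Replacing $B+\Phi^\pi(s)$ by $1/\eta$ therefore gives a lower bound. Add the change in the barrier, and use $\lambda\nu(s)=d(s)m_s/\eta$ together with (MIX):
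$$\mathcal L(\pi')-\mathcal L(\pi)\ge\sum_{s,i}\frac{d(s)}\eta\,(1+Am_s)\,\mathrm{KL}\big(\pi'_{i,s}\,\|\,\pi_{i,s}\big).$$

Fix $i$ and $s$, and write $m=m_s$. Let $p$ and $p'$ be the old and new probabilities of an action with advantage $\alpha_{i,s}$. Put $y=\eta\alpha_{i,s}-Am\le1$, and suppose $y>0$. Then
$$p'-p=\frac{py+m}{1+Am}>0,\qquad p'\le\frac{2p+m}{1+Am}.$$
The Hellinger bound gives $\mathrm{KL}\ge(\sqrt{p'}-\sqrt p)^2\ge(p'-p)^2/(4p')$. Hence
$$(1+Am)\,\mathrm{KL}\ge\frac{(py+m)^2}{4(2p+m)}\ge\frac{my}4,$$
because $(py+m)^2\ge2pym+m^2\ge my(2p+m)$.

Each summand is thus at least $\lambda\nu(s)y_+/4$. Finally, $m\le\eta\lambda/(1-\gamma)$, so $y\ge\eta\big(\alpha_{i,s}-A\lambda/(1-\gamma)\big)$. ∎

**Proof of Theorem 5.** The barrier is nonpositive and vanishes at the uniform policy. So $\mathcal L$ increases by at most $2\phi_{\max}$ in total. By (8),
$$(1-\gamma)\,\mathrm{gap}(\pi^{(t)})\le\frac{A\lambda}{1-\gamma}+\kappa_\nu\sum_{s,i}\nu(s)\Big(\alpha^{(t)}_{i,s}-\frac{A\lambda}{1-\gamma}\Big)_+ .$$
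Averaging over $t$ and applying Proposition 4 gives
$$\text{Nash-regret}(T)\le\frac1{(1-\gamma)^2}\Big(A\lambda+\frac{16\kappa_\nu\phi_{\max}^2}{\lambda T}\Big).$$
Substitute the value of $\lambda$. ∎

## Appendix D. Auxiliary Lemma

We use the performance difference lemma [23, Lemma 1]. For any reward, initial distribution $\nu$ and policies $\pi,\pi'$,
$$V^{\pi'}(\nu)-V^\pi(\nu)=\frac1{1-\gamma}\sum_sd_\nu^{\pi'}(s)\sum_a\big(\pi'_s(a)-\pi_s(a)\big)Q^\pi(s,a).\tag7$$

**Lemma 9.** *In an MPG, $\bar A^\pi_{i,s}$ is unchanged when $r_i$ is replaced by $\phi$. Moreover, for every $\pi$ there are a player $i$ and a policy $\pi^*$ with*
$$\mathrm{gap}(\pi)\le\frac1{1-\gamma}\sum_sd_\rho^{\pi^*}(s)\,\alpha^\pi_{i,s}.\tag8$$

*Proof.* Let $\pi'$ differ from $\pi$ only in that player $i$ chooses $a_i$ at $s$, and apply (7) with $\nu=\rho$ to the reward $r_i-\phi$. The left side vanishes. The right side is $d_\rho^{\pi'}(s)/(1-\gamma)>0$ times the difference of the two averaged advantages. For (8), apply (7) to $r_i$ and a deviation $\pi^*$ that attains the gap. ∎
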